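\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\Sample}{\textnormal{\textsc{Sample}}}
\newcommand{\Match}{\textnormal{\textsc{Match}}}

\title{Detection of Exchangeable Factors in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted probabilistic inference relies on knowing which factors of a factor graph are exchangeable, that is, equal up to the order of their arguments.
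Luttermann, Machemer, and Gehrke showed that $O(d)$ table comparisons suffice to check two factors with $n$ arguments, where $d$ measures repeated potentials and can be as large as $n!$.
General isomorphism algorithms solve the problem in time polynomial in the number $N$ of table rows.
We prove that the time of $O(1)$ table comparisons suffices for all factors.
Our randomised \emph{linear-time exchangeable factor test (LEFT)} runs in worst-case time $O(N)$, which is optimal, and has a one-sided error of at most $N^{-c}$ for any prescribed constant $c$.
We also compute canonical forms of factors deterministically in time $N^{1+o(1)}$.
Both results hold for arbitrary potentials and arbitrary, possibly different, ranges.
\end{abstract}

\section{Introduction}
A factor graph writes a probability distribution as a product of factors, each of which is usually stored as a table of potentials.
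Lifted inference (Poole 2003) saves work by handling identical factors together.
Two factors may, however, describe the same function while listing their arguments in different orders.
The construction of a lifted model therefore has to decide whether some rearrangement of $n$ arguments turns one table with $N$ rows into another.
There are up to $n!$ rearrangements, and checking a single one (a \emph{table comparison}) takes time $\Theta(N)$.
We show that finding the right rearrangement is asymptotically no more expensive than checking it.

Luttermann, Machemer, and Gehrke (2024) introduce the DEFT algorithm for this problem.
Their main theorem bounds the number of table comparisons by $O(d)$, where the \emph{degree of freedom} $d\le n!$ is small if few potentials repeat.
The related problem of finding commutative arguments within one factor is studied by Luttermann, M\"oller, and Gehrke (2026).
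Better worst-case bounds follow from the literature on isomorphism testing.
Luks (1999) decides equivalence of Boolean functions under permutations of their variables in time $2^{O(n)}$.
Schweitzer and Wiebking (2019) extend this to canonical forms of general combinatorial objects, which gives time $N^{O(1)}$ for arbitrary factors.
Algorithms building on Babai's quasipolynomial test (Neuen 2020; Wiebking 2020) handle $m$ listed rows in time $(n+m)^{\polylog n}$, and the recent string isomorphism algorithm of Hajiaghayi and JafariRaviz (2026) gives $N^{O(\log n)}$.
On full tables, these last bounds are superpolynomial.
Alon and Blais (2010) show that $\tilde\Theta(\sqrt N)$ queries distinguish equivalent Boolean functions from those that are far from equivalent, but this concerns neither the running time nor the exact problem.
To our knowledge, no worst-case bound of the form $N^{1+o(1)}$ has been given, even for Boolean functions.

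We contribute a deterministic canonisation algorithm running in time $N\cdot 2^{(\log\log N)^{O(1)}}$ (Corollary~\ref{cor:det}) and, as our main result, the randomised LEFT algorithm running in time $O(N)$ (Theorem~\ref{thm:main}).
These bounds cover the entire computation and not just the table comparisons.
LEFT first samples the tables to learn a group of approximate symmetries.
It then lists the few rows that violate these symmetries and solves the problem exactly on those rows.
The sampling takes sublinear time because of a bound for permutation groups: in every subgroup of $S_n$, the elements moving polylogarithmically many points generate a subgroup of index $O(1.7^n)$ (Theorem~\ref{thm:index}).
What matters is that the base is below~$2$.

We first fix notation and recall the tools we need.
We then develop the theory of partial tables and approximate symmetries, and afterwards assemble LEFT and prove the main theorem.
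The appendices contain the proof of the group-theoretic bound and the implementation of the linear-time steps.

\section{Background}
We only need to consider two factors at a time, so the surrounding factor graph plays no role.

\begin{definition}[Factor]
Let $R_1,\dots,R_n$ be random variables with finite ranges of sizes $r_1,\dots,r_n\ge2$, and let $X$ be the product of these ranges.
A \emph{factor} $\phi$ maps every \emph{row} $x\in X$ to a positive real \emph{potential}.
A \emph{partial table} is such a map defined on a subset of $X$.
\end{definition}

We write $N=|X|$ and $\ell=\log N$, with logarithms to base $2$, so that $n\le\ell$.
The values of the $i$th range are numbered $0,\dots,r_i-1$.
Two factors can only be exchangeable if they have the same multiset of ranges, and then one initial rearrangement gives them the same domain $X$.
Let $\Gamma\le S_n$ consist of the permutations that send every position to a position with the same range.
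It acts on rows by $(\gamma x)_{\gamma(i)}=x_i$, and on factors and partial tables by $(\gamma\phi)(\gamma x)=\phi(x)$.
The \emph{support} $\supp\gamma$ is the set of positions moved by $\gamma$.

\begin{definition}[Exchangeable Factors]
Factors $\phi_1$ and $\phi_2$ on $X$ are \emph{exchangeable} if $\phi_2=\gamma\phi_1$ for some $\gamma\in\Gamma$.
\end{definition}

For arguments with a common range, Luttermann, Machemer, and Gehrke (2024) partition the rows into \emph{buckets}, which are the orbits of $\Gamma$.
The degree of freedom of a bucket is the product of the factorials of the multiplicities of its potentials.
Their parameter $d$ is the least degree of freedom of a bucket with at least two rows.

\begin{example}\label{ex:graph}
Let $F$ be a graph on $n\ge6$ Boolean arguments.
Let $\phi_F$ take the value $2$ if the true arguments form an edge of $F$, and $1$ otherwise.
If $F_1$ and $F_2$ are $2$-regular, then $\phi_{F_1}$ and $\phi_{F_2}$ have the same multiset of potentials in every bucket, and $d=n!$.
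The factors are exchangeable exactly if the graphs are isomorphic.
\end{example}

We use a random access machine with $\Theta(\log N)$-bit words, on which arithmetic and drawing a uniform integer from a given interval take constant time.
Tables are arrays in lexicographic order.
Potentials are accessed only through comparisons, at unit cost.
A table can be rearranged in time $O(N)$ (Appendix~\ref{app:impl}).
Permutation groups are stored by polynomially many generators, and we use the standard polynomial-time algorithms for them, including uniform sampling (Seress 2003).
All estimates assume that $N$ exceeds an absolute constant, as smaller instances can be solved by enumeration.

Our one non-elementary subroutine canonises small objects in the sense of Schweitzer and Wiebking (2019).
An \emph{object} is a position $i\in\{1,\dots,n\}$, a coset $\Lambda=\lambda G$ with $\lambda\in S_n$ and $G\le S_n$, or a finite set or tuple of objects.
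A permutation $\gamma$ sends $i$ to $\gamma(i)$ and $\Lambda$ to $\Lambda\gamma^{-1}$, and acts on sets and tuples entry by entry.
Integers used as data are encoded as binary tuples over $\emptyset$ and $\{\emptyset\}$, so they are fixed by all permutations.
A row is encoded as a set of position--value pairs, and a partial table as a set of row--potential pairs, with each potential replaced by its rank among the distinct potentials present.
Objects can be compared in a total order in polynomial time (Schweitzer and Wiebking 2019, Lemma~1).
We write $\Aut_H(a)=\{h\in H: ha=a\}$.

\begin{proposition}[Wiebking 2020]\label{prop:canon}
Given $H\le S_n$ and an object $a$ of size $s$, a coset $\Lambda_H(a)=\lambda\Aut_H(a)\subseteq H$ can be computed deterministically in time $(n+s)^{\polylog n}$ such that $\Lambda_H(ha)=\Lambda_H(a)h^{-1}$ for all $h\in H$.
\end{proposition}

Wiebking proves this for $H=S_n$.
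For general $H$, apply his algorithm to the pair $(a,H)$ to get a coset $\lambda'\Aut_H(a)$.
The coset $\lambda'H$ does not change when $a$ is replaced by $ha$.
Hence we may take $\Lambda_H(a)=\kappa^{-1}\lambda'\Aut_H(a)$, where $\kappa$ is the lexicographically least element of $\lambda'H$.
The object $\lambda a$ is the same for all $\lambda\in\Lambda_H(a)$, and we call it the \emph{canonical form} of $a$.

\section{Detection of Exchangeable Factors Using Approximate Symmetries}
Applying Proposition~\ref{prop:canon} to a whole table is far too expensive.
We begin by splitting the table into many objects of polylogarithmic size.
This already gives almost linear time, and it gives sublinear time if few rows are present.
The rest of the section reduces the general problem to that sparse case.

\subsection{Canonical Forms of Partial Tables}
The following proof combines dynamic programming over subtables, as in Luks (1999), with the replacement of subobjects by cosets, as in Schweitzer and Wiebking (2019).
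The saving comes from a recursion with at most $3N$ subproblems, few of which are non-empty for a sparse table.

\begin{theorem}\label{thm:partial}
Given $H\le\Gamma$ and a partial table $p$ with $m$ rows, an element $\lambda_p\in H$ can be computed deterministically such that $\lambda_pp=\lambda_{p'}p'$ if and only if $p'\in Hp$.
For every integer $w\ge1$, the running time is at most
\[
2^{\polylog\ell}\cdot\min\bigl\{N,\;1+m(n+1)^w+Ne^{-2w^2/n}\bigr\}.
\]
\end{theorem}
\begin{proof}
We may assume $m\ge1$.

\emph{The recursion graph.}
The \emph{fold} of a tuple $x$ is $(\lfloor x_1/2\rfloor,\dots,\lfloor x_n/2\rfloor)$.
Let $X_0=X$, let $X_{j+1}$ be the set of folds of $X_j$, and stop when a single tuple, the \emph{root}, remains.
Each level $X_j$ is a product of ranges, and $|X_{j+1}|\le\frac23|X_j|$.
There are thus $O(\ell)$ levels, and their disjoint union has at most $3N$ elements, which we call \emph{nodes}.

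If both $2a$ and $2a+1$ belong to a range of level $j$, we call them \emph{partners}, the former \emph{lower} and the latter \emph{upper}.
Let $\beta(v)$ be the number of upper entries of a node $v$ minus the number of lower entries.
If $\beta(v)\ge0$, the parents of $v$ arise by replacing one lower entry with its partner.
If $\beta(v)<0$, they arise by replacing one upper entry with its partner.
If no such replacement is possible and $v$ is not the root, its only parent is its fold in the next level.

A step to a parent either increases the level or increases $|\beta|$ by $2$.
Hence the graph is acyclic and every node reaches the root.
The group $\Gamma$ acts on the graph and preserves levels and $\beta$.
A node has at most $n$ children in its own level.
It has at most two in the previous level, because such a child has no lower entry or no upper entry.

\emph{Counting nodes.}
Call a node \emph{live} if it is reachable from a row of $p$, possibly in zero steps.
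Replacements do not change the fold.
So every live node of level $j$ is reachable within that level from a tuple obtained by folding a row of $p$ exactly $j$ times.
At most $m(n+1)^w$ nodes are reached in fewer than $w$ steps, and all others have $|\beta|\ge2w$.
For uniform $v\in X_j$, the number $\beta(v)$ is a sum of $n$ independent variables in $[-1,1]$ with mean zero.
By Hoeffding's inequality, at most $2e^{-2w^2/n}|X_j|$ nodes of level $j$ have $|\beta|\ge2w$.
In total, there are at most
\[
\min\{3N,\;O(\ell)\,m(n+1)^w+6Ne^{-2w^2/n}\}
\]
live nodes, and a search from the rows of $p$ lists them.

\emph{The computation.}
Process the live nodes in rounds, in lexicographic order of the pair (level, $|\beta|$).
Each live node $v$ receives a name $t(v)$ and a coset $\Lambda(v)$.
Let $c(v)\ge1$ be the rank of $p(v)$ if $v$ is a row of $p$, and let $c(v)=0$ otherwise.
Put
\[
a(v)=\bigl(v,\;c(v),\;\{(t(u),\Lambda(u)) : u\text{ is a live child of }v\}\bigr),\qquad \Lambda(v)=\Lambda_H(a(v)).
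\]
The name $t(v)$ consists of the round and the rank of the canonical form of $a(v)$ among the distinct canonical forms of that round.
Names have $O(\ell)$ bits, so $a(v)$ has size $\ell^{O(1)}$.
Including searching and sorting, each live node costs time $2^{\polylog\ell}$.
We return any $\lambda_p\in\Lambda(\text{root})$.

\emph{Correctness.}
Let $p_v$ be the restriction of $p$ to the rows from which $v$ is reachable.
We show by induction on the round that
\begin{equation}\label{eq:sound}
t(v)=t(v'),\quad\lambda\in\Lambda(v),\quad\lambda'\in\Lambda(v')\quad\Longrightarrow\quad\lambda p_v=\lambda'p_{v'}.
\end{equation}
Equal names imply $\lambda a(v)=\lambda'a(v')$.
Thus $\lambda v=\lambda'v'$ and $c(v)=c(v')$.
Moreover, every live child $u$ of $v$ has a counterpart $u'$ among the live children of $v'$ with $t(u)=t(u')$ and $\Lambda(u)\lambda^{-1}=\Lambda(u')\lambda'^{-1}$, and conversely.
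For $\kappa$ in this common coset, we have $\kappa\lambda\in\Lambda(u)$ and $\kappa\lambda'\in\Lambda(u')$.
Induction gives $\kappa\lambda p_u=\kappa\lambda'p_{u'}$, and so $\lambda p_u=\lambda'p_{u'}$.
Since $p_v$ is the union of the tables $p_u$ and the entry at $v$, if any, \eqref{eq:sound} follows.
Taking $v=v'$ to be the root shows that $\lambda_pp$ does not depend on the choice of $\lambda_p$.

Now replace $p$ by $hp$ with $h\in H$.
By induction on the round, the node $hv$ receives the object $ha(v)$, the name $t(v)$, and the coset $\Lambda(v)h^{-1}$.
At the root, this gives $\lambda_{hp}hp=\lambda_pp$.
Conversely, $\lambda_pp=\lambda_{p'}p'$ implies $p'\in Hp$.
\end{proof}

\begin{corollary}\label{cor:det}
Every factor can be rearranged deterministically in time $N\cdot2^{(\log\log N)^{O(1)}}$ such that two factors are exchangeable if and only if their rearranged tables are identical.
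For a partial table with at most $N2^{-\ell^{0.65}}$ rows, the algorithm of Theorem~\ref{thm:partial} takes time $o(N)$.
\end{corollary}
\begin{proof}
For the first claim, take $H=\Gamma$.
For the second, take $w=\lceil\ell^{0.6}\rceil$, so that $(n+1)^w=2^{O(\ell^{0.6}\log\ell)}$ and $w^2/n\ge\ell^{0.2}$.
\end{proof}

\subsection{Properties of Approximate Symmetries}
To remove the overhead on full tables, we look at rearrangements that change only a few potentials.

\begin{definition}[Defect]
Let $\delta(\phi,\phi')$ be the fraction of rows on which two factors differ.
The \emph{defect} of $\gamma\in\Gamma$ with respect to $\phi$ is $\delta(\phi,\gamma\phi)$.
\end{definition}

\begin{lemma}\label{lem:generate}
If $H\le\Gamma$ is generated by elements of defect at most $\varepsilon$, then every element of $H$ has defect at most $2^{\ell^{0.55}}\varepsilon$.
\end{lemma}
\begin{proof}
Since $\delta$ is a $\Gamma$-invariant metric, the defect is unchanged under inversion and subadditive under products.
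By Babai and Seress (1992), every element of a subgroup of $S_n$ is a word of length at most $\exp((1+o(1))\sqrt{n\ln n})$ in any generating set and its inverses.
As $n\le\ell$, this length is at most $2^{\ell^{0.55}}$.
\end{proof}

For a permutation group $G$, let $G^{(\mu)}$ be the normal subgroup generated by the elements that move at most $\mu$ points.
Kempe, Pyber, and Shalev (2007) prove that $|G|\le2^{10n}$ if every non-identity element of $G\le S_n$ moves at least $\log n$ points.
We need a bound for the quotient $G/G^{(\mu)}$, and we need its base to be less than $2$.
The proof is in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:index}
For all $G\le S_n$ and $\mu\ge\log^8n$, we have $[G:G^{(\mu)}]\le24^{n/6}\,2^{o(n)}$, uniformly in $G$.
\end{theorem}

Note that $24^{1/6}<2^{0.765}$.
We apply the theorem to the symmetries of a small part of the table.

\begin{definition}[Window]
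Let $b_i=\lceil\log(2nr_i)\rceil$, $B=\sum_ib_i$, and $\rho=\lceil\ell^{0.9}\rceil$.
A \emph{move} replaces one entry $x_i$ of a row by $x_i\pm2^j \bmod r_i$, where $0\le j<b_i$.
The \emph{window} $W(x)$ consists of the rows reachable from $x$ in at most $\rho$ moves.
A \emph{random centre} is the row $x$ with $x_i=u_i\bmod r_i$, where the $u_i$ are independent uniform $b_i$-bit integers.
\end{definition}

We have $B=O(\ell\log\ell)$ and $|W(x)|\le(2B+1)^\rho=2^{O(\ell^{0.9}\log\ell)}$.
Also, $\gamma W(x)=W(\gamma x)$, and the distribution of a random centre is $\Gamma$-invariant.

\begin{example}
For Boolean arguments, a random centre is a uniform row, and $W(x)$ is the Hamming ball of radius $\lceil n^{0.9}\rceil$ around it.
\end{example}

For a fixed factor $\phi$, put $G_x=\Aut_\Gamma(\phi|_{W(x)})$ and $K_x=G_x^{(\mu)}$ with $\mu=\lceil\log^8\ell\rceil$.
Viewing $G_x$ as a subgroup of $S_{\lfloor\ell\rfloor}$, we obtain from Theorem~\ref{thm:index} that
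\begin{equation}\label{eq:index}
[G_x:K_x]\le N^{0.77}\qquad\text{for every row }x.
\end{equation}
Call $x$ \emph{good} if every element of $K_x$ has defect at most $2^{-\ell^{0.74}}$.

\begin{lemma}\label{lem:good}
A random centre is good with probability $1-o(1)$, uniformly in $\phi$.
\end{lemma}
\begin{proof}
For a non-empty set $A\subseteq\{0,1\}^B$, a uniform string $u$, and the Hamming distance, we have
\begin{equation}\label{eq:conc}
\Pr[u\in A]\cdot\Pr[\dist(u,A)\ge\rho]\le e^{-\rho^2/B}.
\end{equation}
Indeed, if $\dist(u,A)$ has mean $a$, the bounded differences inequality (McDiarmid 1989) bounds the two probabilities by $e^{-2a^2/B}$ and $e^{-2\max\{\rho-a,0\}^2/B}$.

Fix $\gamma\in\Gamma$ with defect above $2^{-\ell^{0.75}}$.
Let $A$ be the set of strings $u$ whose centre is a row where $\phi$ and $\gamma\phi$ differ.
Every row occurs as the centre with probability at least $(1-\frac1{2n})^n/N\ge1/(2N)$, so $\Pr[u\in A]\ge2^{-\ell^{0.75}-1}$.
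If $\gamma\in G_x$, then $\phi$ and $\gamma\phi$ agree on $W(x)$.
Flipping one bit of $u$ performs a move, so in that case $\dist(u,A)>\rho$.
By~\eqref{eq:conc},
\[
\Pr[\gamma\in G_x]\le2^{\ell^{0.75}+1}e^{-\rho^2/B}=2^{-\Omega(\ell^{0.8}/\log\ell)}.
\]
At most $(n+1)^{2\mu}=2^{\polylog\ell}$ permutations move at most $\mu$ points.
By a union bound, with probability $1-o(1)$ all those that lie in $G_x$ have defect at most $2^{-\ell^{0.75}}$.
Then $x$ is good by Lemma~\ref{lem:generate}.
\end{proof}

\subsection{Sampling Approximate Matches}
We now rearrange both factors at random and wait for two results that almost coincide.
Collision arguments have been used for isomorphism problems before (Alon and Blais 2010; Rosenbaum 2013; Anders and Schweitzer 2021).
With uniform rearrangements, we might need about $\sqrt{n!}$ samples.
Canonising a random window first leaves essentially only $N^{1.77}$ different results, so that a sublinear number of samples is enough.

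The procedure $\Sample(\phi)$ draws a random centre $x$ and returns a uniform element of $\Lambda_\Gamma(\phi|_{W(x)})$.
By Proposition~\ref{prop:canon}, it takes time $2^{\ell^{0.9}\polylog\ell}=N^{o(1)}$.

Put $\eta=2^{-\ell^{0.7}}$ and $s=\lceil N^{0.9}\rceil$.
The procedure $\Match(\phi,\phi')$ makes up to $\lceil\ell\rceil$ independent attempts of the following kind, and \emph{fails} if none of them returns a result.
\begin{enumerate}
\item Independently draw $\lambda_1,\dots,\lambda_s$ from $\Sample(\phi)$ and $\kappa_1,\dots,\kappa_s$ from $\Sample(\phi')$.
\item Independently draw a list $Z$ of $\lceil\ell^2/\eta\rceil$ uniform rows.
\item If $\lambda_i\phi$ and $\kappa_j\phi'$ agree on $Z$ for some pair $(i,j)$, return $\kappa_j^{-1}\lambda_i$ for the lexicographically first such pair.
\end{enumerate}

\begin{lemma}\label{lem:match}
The procedure $\Match$ takes time $N^{0.9+o(1)}$ and has the following properties.
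\begin{enumerate}
\item[(a)] For $\sigma\in\Gamma$, the result of $\Match(\phi,\sigma\phi)$ is distributed as $\sigma\cdot\Match(\phi,\phi)$, with failures corresponding to failures.
\item[(b)] With probability at least $1-2/N$, $\Match(\phi,\phi)$ returns an element of defect at most $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Step~3, we evaluate the $2s$ rearranged factors on $Z$ only and sort the resulting lists.
As $|Z|=N^{o(1)}$, the time bound follows.

(a) We have $(\sigma\phi)|_{W(\sigma x)}=\sigma(\phi|_{W(x)})$, and the centres $x$ and $\sigma x$ are equally likely.
By Proposition~\ref{prop:canon}, we may therefore write $\kappa_j=\kappa'_j\sigma^{-1}$ with $\kappa'_j$ drawn from $\Sample(\phi)$.
Then $\kappa_j\sigma\phi=\kappa'_j\phi$, so both runs select the same pair, and $\kappa_j^{-1}\lambda_i=\sigma\kappa_j'^{-1}\lambda_i$.

(b) The \emph{cell} of a sample $\lambda$ with centre $x$ is the pair $(x,\lambda K_x)$.
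By~\eqref{eq:index}, at most $Q=N^{1.77}$ cells can occur.
Call a cell \emph{useful} if its centre is good and its probability is at least $1/(4Q)$.
By Lemma~\ref{lem:good}, the useful cells have total probability at least $3/4-o(1)\ge1/2$.

Reveal $\lambda_1,\dots,\lambda_s$ in turn.
Say that a step \emph{succeeds} if it finds a new useful cell, or if the useful cells found earlier already have total probability at least $1/4$.
Given the past, each step succeeds with probability at least $1/4$.
So with probability $1-o(1)$, at least $s/8$ steps succeed, and the useful cells found have total probability at least $\min\{1/4,s/(32Q)\}=s/(32Q)$.
All the $\kappa_j$ then miss these cells with probability at most $\exp(-s^2/(32Q))=o(1)$.

Fix $\lambda_i$ and $\kappa_j$ in a common useful cell.
Then $\kappa_j^{-1}\lambda_i\in K_x$ for a good row $x$, and hence $\delta(\lambda_i\phi,\kappa_j\phi)\le2^{-\ell^{0.74}}$.
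The two factors differ on $Z$ with probability at most $|Z|2^{-\ell^{0.74}}=o(1)$.
Each attempt thus returns a result with probability at least $1/2$, and all attempts fail with probability at most $1/N$.

Finally, the defect of any $\kappa_j^{-1}\lambda_i$ equals $\delta(\lambda_i\phi,\kappa_j\phi)$.
If it exceeds $\eta$, the pair agrees on $Z$ with probability at most $e^{-\ell^2}$.
Over all attempts and pairs, this happens with probability at most $\lceil\ell\rceil s^2e^{-\ell^2}\le1/N$.
\end{proof}

\subsection{Exceptional Rows}
Sampling can overlook a change to a single potential.
The next notion collects exactly the information that a group of approximate symmetries leaves undecided.

\begin{definition}[Exceptional Row]
Let $H\le\Gamma$.
A row $x$ is \emph{exceptional} for $\phi$ if at most half of the rows in the orbit $Hx$ have the potential $\phi(x)$.
The restriction of $\phi$ to its exceptional rows is denoted by $\Exc_H(\phi)$.
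\end{definition}

\begin{example}
Let $F$ be $2$-regular in Example~\ref{ex:graph}.
Every permutation has defect at most $2n/2^n$ with respect to $\phi_F$.
For $H=S_n$, the exceptional rows are the $n$ rows that encode the edges of $F$.
\end{example}

\begin{lemma}\label{lem:exc}
Let $H\le\Gamma$.
\begin{enumerate}
\item[(a)] If all elements of $H$ have defect at most $\varepsilon$, then $\phi$ has at most $2\varepsilon N$ exceptional rows.
\item[(b)] If $\phi'\in H\phi$ and $h\in H$, then $h\phi=\phi'$ if and only if $h\Exc_H(\phi)=\Exc_H(\phi')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For uniform $h\in H$, the row $h^{-1}x$ is uniform in $Hx$.
So $\phi$ and $h\phi$ differ at an exceptional row with probability at least $1/2$.
The expected number of rows where they differ is at most $\varepsilon N$.

(b) Since $h$ permutes every orbit, $\Exc_H(h\phi)=h\Exc_H(\phi)$, which gives one direction.
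For the other, note that $h\phi$ and $\phi'$ have the same multiset of potentials on every orbit.
If their exceptional rows and the potentials on these rows coincide, then on every other row both take the strict majority value of its orbit.
\end{proof}

Finding the exceptional rows requires the orbits of $H$.
Applying every generator to every row is too slow, as $H$ may need $\Omega(n)$ generators.
Appendix~\ref{app:impl} proves the following lemma.

\begin{lemma}\label{lem:orbits}
Given $H\le\Gamma$, a randomised algorithm with worst-case running time $O(N)$ computes the partition of $X$ into $H$-orbits with probability at least $1-2/N$.
\end{lemma}

\section{The LEFT Algorithm}
Algorithm~\ref{alg:left} combines these results.
It learns a group $H$ of approximate symmetries of $\phi_1$ and aligns $\phi_2$ approximately with $\phi_1$.
If the factors are exchangeable, the remaining correction is very likely to lie in $H$, and the exceptional rows suffice to find it.
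A single table comparison checks the outcome.

\begin{algorithm}[ht]
\caption{Linear-Time Exchangeable Factor Test (LEFT)}\label{alg:left}
\textbf{Input:} Factors $\phi_1$ and $\phi_2$ on the same domain $X$.\\
\textbf{Output:} A rearrangement $\gamma$ with $\gamma\phi_1=\phi_2$, or false.
\begin{algorithmic}[1]
\State $H\gets$ group generated by the results of $t=\lceil N^{0.05}\rceil$ independent calls of $\Match(\phi_1,\phi_1)$
\State $\pi\gets\Match(\phi_1,\phi_2)$, returning false if this call fails
\State Compute the orbits of $H$ by Lemma~\ref{lem:orbits}, returning false if this computation aborts
\State $p\gets\Exc_H(\phi_1)$ and $p'\gets\Exc_H(\pi^{-1}\phi_2)$
\If{$p$ or $p'$ has more than $N2^{-\ell^{0.65}}$ rows} \Return false \EndIf
\State $\gamma\gets\pi\lambda_{p'}^{-1}\lambda_p$, with $\lambda_p,\lambda_{p'}\in H$ from Theorem~\ref{thm:partial}
\State \Return $\gamma$ if $\gamma\phi_1=\phi_2$, and false otherwise
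\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every constant $c>0$, there is a randomised algorithm that checks two factors with $N$ rows for exchangeability in worst-case time $O(N)$, that is, in the time of $O(1)$ table comparisons.
If the factors are not exchangeable, it always returns false.
If they are, it returns a rearrangement turning one into the other with probability at least $1-N^{-c}$.
The constant in the running time depends only on $c$.
\end{theorem}
\begin{proof}
We first bound the time of one run of LEFT.
Lines~1 and~2 take time $N^{0.95+o(1)}$ by Lemma~\ref{lem:match}, including the reduction to polynomially many generators.
Line~3 takes time $O(N)$.
In Line~4, we find the strict majority value of each orbit, if there is one, with linearly many equality tests (Boyer and Moore 1991), for a total of $O(N)$.
Because of the test in Line~5, Line~6 takes time $o(N)$ by Corollary~\ref{cor:det}.
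Line~7 takes time $O(N)$ and ensures that no wrong rearrangement is ever returned.

Now let $\phi_2=\sigma\phi_1$, and let $\pi_1,\dots,\pi_t$ be the results in Line~1.
By Lemma~\ref{lem:match}(a), we may write $\pi=\sigma\pi_{t+1}$, where $\pi_{t+1}$ comes from one more independent call of $\Match(\phi_1,\phi_1)$.
Counting a failure as the identity, put
\[
q_i=\Pr[\pi_i\notin\langle\pi_1,\dots,\pi_{i-1}\rangle].
\]
The $q_i$ are non-increasing because the $\pi_i$ are independent and identically distributed.
Each of these events at least doubles the order of the generated group, so $\sum_iq_i\le\log n!$.
Hence $q_{t+1}\le(\ell\log\ell)/(t+1)$.
By Lemmas~\ref{lem:match}(b) and~\ref{lem:orbits}, except with probability at most
\[
\frac{\ell\log\ell}{t+1}+\frac{2(t+1)}N+\frac2N\le N^{-0.04},
\]
no call fails, all $\pi_i$ have defect at most $\eta$, we have $\pi_{t+1}\in H$, and the orbits are correct.

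In this event, $\pi^{-1}\phi_2=\pi_{t+1}^{-1}\phi_1\in H\phi_1$, so $p'\in Hp$ by Lemma~\ref{lem:exc}(b).
By Lemmas~\ref{lem:generate} and~\ref{lem:exc}(a), both partial tables have at most $2^{\ell^{0.55}+1}\eta N\le N2^{-\ell^{0.65}}$ rows, so Line~6 is reached.
By Theorem~\ref{thm:partial}, the element $h=\lambda_{p'}^{-1}\lambda_p$ satisfies $hp=p'$.
Lemma~\ref{lem:exc}(b) gives $h\phi_1=\pi^{-1}\phi_2$, that is, $\gamma\phi_1=\phi_2$.
Running LEFT independently $\lceil25c\rceil$ times reduces the error to $N^{-c}$.
\end{proof}

For Boolean arguments and two distinct potentials, the theorem tests isomorphism of $n$-vertex hypergraphs, given by their characteristic tables, in time $O(2^n)$, in place of the $2^{O(n)}$ of Luks (1999).
A standard argument shows that the running time cannot be improved.

\begin{proposition}
Every algorithm that decides exchangeability with error probability at most $1/3$ accesses at least $N/3$ potentials in the worst case.
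\end{proposition}
\begin{proof}
Suppose it accesses at most $T$ potentials, and run it on two equal constant factors.
Some row of the second factor is accessed with probability at most $T/N$.
Changing its potential makes the factors non-exchangeable and changes the acceptance probability by at most $T/N$.
Hence $T/N\ge1/3$.
\end{proof}

\section{Conclusion}
Exchangeability of two factors can be decided in the time of a constant number of table comparisons, with a small one-sided error and regardless of how often potentials repeat.
Without randomness, time $N^{1+o(1)}$ suffices, and the resulting canonical forms allow all factors of a model to be grouped by sorting.
These results are asymptotic.
The constants are very large, we have run no experiments, and we do not expect LEFT as stated to outperform DEFT on tables of practical size.
Whether linear time can be achieved deterministically remains open.

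\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alon, N., and Blais, E. 2010. Testing Boolean function isomorphism. In \emph{APPROX--RANDOM}.
\item Anders, M., and Schweitzer, P. 2021. Search problems in trees with symmetries: Near optimal traversal strategies for individualization-refinement algorithms. In \emph{ICALP}.
\item Babai, L., and Seress, \'A. 1992. On the diameter of permutation groups. \emph{European J. Combin.} 13.
\item Boyer, R.~S., and Moore, J~S. 1991. MJRTY: A fast majority vote algorithm. In \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}.
\item Dixon, J.~D. 1967. The Fitting subgroup of a linear solvable group. \emph{J. Austral. Math. Soc.} 7.
\item Forney, G.~D., and Trott, M.~D. 1993. The dynamics of group codes: State spaces, trellis diagrams, and canonical encoders. \emph{IEEE Trans. Inform. Theory} 39.
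\item Hajiaghayi, M., and JafariRaviz, M. 2026. Deterministic $n^{O(\log n)}$ graph isomorphism algorithm via inherited decompositions. arXiv:2611.01399.
\item Kempe, J.; Pyber, L.; and Shalev, A. 2007. Permutation groups, minimal degrees and quantum computing. \emph{Groups Geom. Dyn.} 1. arXiv:quant-ph/0607204.
\item Kov\'acs, L.~G., and Praeger, C.~E. 1989. Finite permutation groups with large abelian quotients. \emph{Pacific J. Math.} 136.
\item Luks, E.~M. 1999. Hypergraph isomorphism and structural equivalence of Boolean functions. In \emph{STOC}.
\item Luttermann, M.; Machemer, J.; and Gehrke, M. 2024. Efficient detection of exchangeable factors in factor graphs. In \emph{FLAIRS}.
\item Luttermann, M.; M\"oller, R.; and Gehrke, M. 2026. On the detection of commutative factors in factor graphs: Necessary and sufficient conditions. arXiv:2605.26908.
\item Mar\'oti, A. 2002. On the orders of primitive groups. \emph{J. Algebra} 258.
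\item McDiarmid, C. 1989. On the method of bounded differences. In \emph{Surveys in Combinatorics}.
\item Neuen, D. 2020. Hypergraph isomorphism for groups with restricted composition factors. In \emph{ICALP}. arXiv:2002.06997.
\item Poole, D. 2003. First-order probabilistic inference. In \emph{IJCAI}.
\item Rosenbaum, D.~J. 2013. Bidirectional collision detection and faster deterministic isomorphism testing. arXiv:1304.3935.
\item Schweitzer, P., and Wiebking, D. 2019. A unifying method for the design of algorithms canonizing combinatorial objects. In \emph{STOC}. arXiv:1806.07466.
\item Scott, L.~L. 1980. Representations in characteristic $p$. In \emph{The Santa Cruz Conference on Finite Groups}.
\item Seress, \'A. 2003. \emph{Permutation Group Algorithms}. Cambridge University Press.
\item Wiebking, D. 2020. Graph isomorphism in quasipolynomial time parameterized by treewidth. In \emph{ICALP}, 103:1--103:16. Full version: arXiv:1911.11257.
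\end{list}}

\appendix
\section{Missing Proofs}\label{app:proofs}
We prove Theorem~\ref{thm:index} from the following known facts.
\begin{enumerate}
\item[(F1)] A primitive group of degree $e$ that does not contain $\Alt(e)$ has order less than $50e^{\sqrt e}$, which is $2^{o(e)}$ (Mar\'oti 2002). In this appendix, $e$ always denotes an integer.
\item[(F2)] A subdirect product of non-abelian finite simple groups is a direct product of full diagonal subgroups, taken over a partition of the factors (Scott 1980).
\item[(F3)] An abelian quotient of a subgroup of $S_k$ has order at most $3^{k/3}$ (Kov\'acs and Praeger 1989).
\item[(F4)] A nilpotent subgroup of $S_k$ has order at most $2^{k-1}$ (Dixon 1967). The same bound holds for a nilpotent quotient $P/R$ of any $P\le S_k$. Indeed, a minimal subgroup $S$ with $SR=P$ has $S\cap R$ inside its Frattini subgroup and is therefore nilpotent.
\end{enumerate}
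The block decomposition in Step~1 is close to that of Kempe, Pyber, and Shalev (2007).
Step~3 combines past and future subgroups, familiar from group codes (Forney and Trott 1993), with Bochert's classical observation that permutations whose supports barely overlap have a commutator of small support.

\begin{proof}[Proof of Theorem~\ref{thm:index}]
We may assume that $n$ is large and $\mu=\lfloor\log^8n\rfloor$.
Put $K=G^{(\mu)}$ and $b=\lceil\log^2n\rceil$, so that $b\ge7$ and $b(b+1)\le\mu$.

\medskip\noindent
\emph{Step 1: There is $L\le G$ with orbits of size at most $b^2$ and $[G:K]\le2^{o(n)}[L:L\cap K]$.}

On each orbit of $G$ with more than $b$ points, choose a maximal chain of $G$-invariant partitions.
Take the two consecutive partitions at which the size of the parts passes from at most $b$ to more than $b$, and call their parts \emph{blocks} and \emph{superblocks}.
The stabiliser of a superblock acts primitively on its blocks.
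Call a superblock \emph{long} if it has more than $b$ blocks, and \emph{giant} if it is long and this primitive group contains the alternating group.

Let $G_1$ consist of the elements that stabilise every superblock, permute the blocks of every giant superblock evenly, and stabilise all blocks of the other long superblocks.
Then $G_1$ is normal in $G$.
There are fewer than $n/b$ superblocks, so the first two conditions contribute at most $n^{n/b}2^{n/b}$ to its index.
By (F1) and since $b\to\infty$, the third contributes $2^{o(n)}$.
Hence $[G:G_1]\le2^{o(n)}$.

Let $\psi$ be the action of $G_1$ on the blocks of all long superblocks, and let $L$ be its kernel.
Every orbit of $L$ has at most $b^2$ points.
By normality, $G_1$ induces either the trivial group or the alternating group on the blocks of a long superblock.
By (F2), the superblocks of the latter kind fall into classes $C$ such that $\psi(G_1)=\prod_CD_C$, where $D_C\cong\Alt(e_C)$ is diagonal on $C$ and $e_C>b$.
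All automorphisms of $\Alt(e_C)$ come from $S_{e_C}$.
So the blocks of $C$ form $e_C$ \emph{columns} of equal size, each containing one block from every superblock in $C$, and $D_C$ permutes the columns naturally.
Call $C$ \emph{narrow} if each column has at most $b$ points.

We claim that $D_C\le\psi(G_1\cap K)$ if $C$ is narrow.
Choose $b+1$ columns of $C$, with union $Y$.
Let $P$ be the preimage under $\psi$ of the copy of $\Alt(b+1)$ in $D_C$ that moves only these columns.
Outside $Y$, the group $P$ stabilises every block of every long superblock.
Its restriction to the complement of $Y$ therefore embeds in a direct power of $S_b\wr S_b$, and so all composition factors of this restriction have order at most $b!<|\Alt(b+1)|$.
Let $P_0$ be the kernel of the restriction.
Then $\psi(P_0)$ is normal in the simple group $\psi(P)$.
It is non-trivial, since otherwise $\Alt(b+1)$ would be a quotient of $P/P_0$.
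Thus $\psi(P_0)=\psi(P)$.
As $P_0$ is supported on $Y$ and $|Y|\le b(b+1)\le\mu$, we have $P_0\le K$.
These copies of $\Alt(b+1)$ generate $D_C$, which proves the claim.

The classes that are not narrow have fewer than $n/b$ columns in total.
Hence $[G_1:L(G_1\cap K)]\le n^{n/b}=2^{o(n)}$, and Step~1 follows from
\[
[G:K]\le[G:G_1]\cdot[G_1:L(G_1\cap K)]\cdot[L:L\cap K].
\]

\medskip\noindent
\emph{Step 2: There is $M\le L$ with $[L:M]\le2^{o(n)}$ such that $M/(M\cap K)$ is nilpotent.}

Let $O_1,\dots,O_m$ be the orbits of $L$, and let $L_j$ be the kernel of the action on $O_j$.
Fix a chief series of $L/(L\cap K)$.
It has at most $\log n!<n^2$ factors, each of the form $U/V$ with $U,V$ normal in $L$ and $L\cap K\le V<U$.
For such a factor, let $Y(U/V)$ be the union of the orbits $O_j$ for which $L_j$ centralises $U/V$.

We claim that $|Y(U/V)|>\mu$.
Let $W$ be minimal among the normal subgroups of $L$ that lie in $U$ but not in $V$, so that $WV=U$.
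If $L_j$ does not centralise $U/V$, then $[W,L_j]\not\le V$.
This commutator subgroup is normal in $L$ and lies in $W\cap L_j$, so minimality gives $W=[W,L_j]\le L_j$.
Thus $W$ is supported on $Y(U/V)$.
If this set had at most $\mu$ points, we would get $W\le L\cap K\le V$, a contradiction.

A list of $q=\lceil2n\ln n/\mu\rceil$ uniform points misses a given set $Y(U/V)$ with probability at most $n^{-2}$.
So some list of $q$ points meets all these sets.
Let $M$ be the intersection of the groups $L_j$ over the orbits containing these points.
Then $M$ centralises every factor of the chief series, and hence $M/(M\cap K)$ is nilpotent.
Moreover, $[L:M]\le n^{b^2q}=2^{O(n/\log^2n)}$.

\medskip\noindent
\emph{Step 3: We have $[M:M\cap K]\le24^{n/6}$.}

Let $M_{\le j}$ and $M_{\ge j}$ be the subgroups of $M$ supported on $O_1\cup\dots\cup O_j$ and on $O_j\cup\dots\cup O_m$, respectively.
Let $A_j$, $B_j$, $A'_j$, and $B'_j$ be the restrictions to $O_j$ of $M_{\le j}$, $M_{\ge j}$, $M_{\le j}\cap K$, and $M_{\ge j}\cap K$, respectively.
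All four are normal in the restriction of $M$ to $O_j$.
The map $M_{\le j}\to A_j$ has kernel $M_{\le j-1}$, so $|M|=\prod_j|A_j|$.
In the same way, $|M|=\prod_j|B_j|$ and $|M\cap K|=\prod_j|A'_j|=\prod_j|B'_j|$.
Using $|A||B|=|AB||A\cap B|$, we obtain
\begin{equation}\label{eq:two}
[M:M\cap K]^2=\prod_{j=1}^m\,[A_jB_j:A'_jB'_j]\cdot[A_j\cap B_j:A'_j\cap B'_j].
\end{equation}
The commutator of an element of $M_{\le j}$ and an element of $M_{\ge j}$ is supported on $O_j$.
Since $|O_j|\le\mu$, it lies in $K$, and hence $[A_j,B_j]\le A'_j\cap B'_j$.
The second quotient in~\eqref{eq:two} is therefore abelian and has order at most $3^{|O_j|/3}$ by (F3).
The groups $A_j/A'_j$ and $B_j/B'_j$ are sections of $M/(M\cap K)$, so they are nilpotent.
The first quotient in~\eqref{eq:two} is the product of their images, which commute with each other.
It is thus nilpotent and has order at most $2^{|O_j|}$ by (F4).
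Altogether, $[M:M\cap K]^2\le(2\cdot3^{1/3})^n=24^{n/3}$.

\medskip
Since $[L:L\cap K]\le[L:M]\cdot[M:M\cap K]$, the three steps prove the theorem.
\end{proof}

\section{Implementation Details of LEFT}\label{app:impl}
In the linear-time steps, we represent a row by its index in the table and cannot afford to decode its $n$ entries.
Instead, we use that any function $x\mapsto\sum_ic_ix_i$ with integer coefficients $0\le c_i\le N$ can be evaluated from the index in constant time, after preprocessing in time $\sqrt N\,\ell^{O(1)}$.

To see this, cut the positions greedily into consecutive non-empty groups, extending a group as long as the product of its range sizes stays at most $\sqrt N$.
Two consecutive groups have a product above $\sqrt N$, so there are at most three groups.
The part of the index that belongs to a group is found by a division and a remainder.
Its contribution to the sum is read from a table of size at most $\sqrt N$ or, for a single position, found by a multiplication.

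This applies to the index of $\gamma x$ for a fixed $\gamma$, so tables can be rearranged in time $O(N)$.
For a fixed set $T$ of positions, it also applies to the index of the projection of $x$ to $T$, and to the contribution of $T$ to the index of $x$.

\begin{proof}[Proof of Lemma~\ref{lem:orbits}]
Let $\omega$ be the number of orbits.
For a set $T$ of positions, let $X_T$ be the product of their ranges and put $\wt(T)=\log|X_T|$.
A cycle of length $k\ge2$ on positions with range size $r$ fixes a fraction $r^{1-k}\le r^{-k/2}$ of the rows.
So a permutation whose support has weight $w$ fixes at most a fraction $2^{-w/2}$ of the rows.
We distinguish two cases according to $a=\log|H|$.

\medskip\noindent
\emph{Case 1: $a\le\sqrt\ell/2$.}
List the elements of $H$.
Call a set $T$ of positions \emph{closed} if no $h\in H$ satisfies $0<\wt(\supp h\setminus T)\le2a$.
Start with $T=\emptyset$ and add the support of such an $h$ as long as there is one.
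By induction, $T$ stays inside every closed set.
The final $T$ is therefore the least closed set, and it is $H$-invariant because $H$ permutes the closed sets.
Every step strictly enlarges the subgroup $H_T$ of elements supported on $T$, so there are at most $a$ steps.
Hence $\wt(T)\le2a^2\le\ell/2$, that is, $|X_T|\le\sqrt N$.

Let $\bar T$ be the complement of $T$, and let $U$ be a transversal of the normal subgroup $H_T$ in $H$.
As $T$ is closed, every element outside $H_T$ fixes at most a fraction $1/|H|$ of $X_{\bar T}$.
By Burnside's lemma, $H/H_T$ has at most $2|X_{\bar T}|/|U|$ orbits on $X_{\bar T}$.
At most $|X_T|$ orbits on $X$ project onto each of them, so $\omega|U|\le2N$.

In time $N^{1/2+o(1)}$, list the orbits of $H_T$ on $X_T$, together with the contributions of their members to a row index, and preprocess all $u\in U$.
The $H_T$-orbit of any row can now be enumerated in constant time per member.
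Scan the rows.
At an unlabelled row $x$, create a new label and, for each $u\in U$ with $ux$ unlabelled, give this label to all of $H_Tux$.
This labels exactly the orbit $Hx$.
Every row is labelled once, so the total time is $O(N+\omega|U|)=O(N)$.

\medskip\noindent
\emph{Case 2: $a>\sqrt\ell/2$.}
Only $2^{O(\log^2\ell)}$ permutations move at most $4\log\ell$ positions, and all others fix at most $N/\ell^2$ rows.
Burnside's lemma gives $\omega\le2N/\ell^2$.

We merge classes of rows in the manner of Bor\r{u}vka's algorithm.
Start with singleton classes, and keep one row of each class as its \emph{leader}.
In each of $\lceil5\ell\rceil$ rounds, split the leaders into $\lceil\ell^2\rceil$ batches whose sizes differ by at most one.
For each batch, draw an independent uniform $h\in H$, preprocess it, and connect every leader $x$ of the batch to the leader of $hx$.
Then merge each connected component into one class, and let its other leaders point to the one that is kept.
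Classes always lie within orbits.
In round $j$, the leader of a row is found by following fewer than $j$ pointers.
If the round starts with $c_j$ classes, it thus takes time $O(jc_j)+\sqrt N\,\ell^{O(1)}$.

In every orbit, all classes but at most one contain at most half of the orbit.
The leader of such a class is connected to a different class with probability at least $1/2$.
So the number $S_j$ of leaders $x$ for which $hx$ lies in a different class has conditional expectation at least $(c_j-\omega)/2$.
Also, $c_{j+1}\le c_j-S_j/2$.
The expectation of $c_j-\omega$ therefore shrinks by a factor of $3/4$ per round and ends at most $(3/4)^{5\ell}N\le1/N$.
With probability at least $1-1/N$, the final classes are the orbits.

It remains to bound the time.
If $c_j\ge4N/\ell^2$, then $S_j$ has conditional expectation at least $c_j/4$ and is a sum of $\lceil\ell^2\rceil$ independent contributions, each at most $2c_j/\ell^2$.
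By Hoeffding's inequality, $S_j\ge c_j/5$ except with probability $2^{-\Omega(\ell^2)}$.
So with probability at least $1-1/N$, we have $c_j\le0.9^{j-1}N+4N/\ell^2$ in all rounds, and then $\sum_jjc_j=O(N)$.
We abort if this bound on $c_j$ is ever exceeded.
The worst-case time is then $O(N)$, and the total failure probability is at most $2/N$.
\end{proof}

\end{document}
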